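# The Memory Cost of Instance-Optimal Policy Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy testing asks whether the value of a given policy in an unknown Markov decision process (MDP) is positive. Ariu, Wang, Proutiere and Abe attain its instance-optimal sample complexity under static sampling with an algorithm that stores the whole empirical kernel. We show that this storage cannot be avoided. For every discount factor, we construct an explicit instance with $S$ states, one action and optimal sample complexity $\Theta(S\log(1/\delta))$, on which every tester with $M$ bits of memory needs $\Omega(S^2M^{-1/2}\log(1/\delta))$ samples. Optimality within a constant factor therefore requires $\Omega(S^2)$ bits, and model-free testers lose a factor $\tilde\Omega(\sqrt S)$. The bound holds even if the tester is designed for this very instance. It covers the sampling rule of Ariu et al., i.i.d. transitions, and trajectories with restarts, and it is tight on the instance up to a factor $\sqrt{\log S}$. The main tool is a lower bound for detecting a planted set in a stream that holds at every confidence level and loses no logarithmic factor.

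## 1 INTRODUCTION

A reinforcement learning algorithm is called model-free when it uses much less memory than a table of transition probabilities (Strehl et al., 2006; Jin et al., 2018). For estimating the value of a fixed policy, this restriction costs little. Variance-reduced temporal difference learning stores a few numbers per state and attains the local minimax risk up to logarithmic factors (Khamaru et al., 2021).

Policy testing asks for less than an estimate: only the sign of the value is wanted, with error probability at most $\delta$. Ariu et al. (2026) characterize its sample complexity under a static allocation $\omega$ as $T^\star_\omega(p)\log(1/\delta)$ when $\delta\to0$. Their algorithm, PTST, keeps a count of every transition and compares the empirical kernel with the set $\mathrm{Alt}(p)$ of kernels that have the opposite answer. If that set were convex, a tester designed for $p$ would need only one running sum, the log-likelihood ratio against the closest alternative (Grünwald et al., 2024). Ariu et al. show that it is not convex and treat this as a difficulty of optimization.

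We show that non-convexity also has a cost in memory, which no amount of computation removes. On an explicit instance $p$ with $S$ states and uniform $\omega$, every tester with $M$ bits satisfies
$$
\mathbb E_p[\tau]\ \ge\ c\,\frac{S}{\sqrt M}\;T^\star_\omega(p)\log(1/\delta),
$$
where $\tau$ is its number of samples and $c>0$ is an absolute constant.

The instance has one action, so there is no policy to search for. The tester may even know $p$ in advance. The memory is needed only to verify that the data exclude every alternative. Each alternative that we use combines a change that is cheap in relative entropy with one that is expensive but hard to notice with little memory.

**Contributions.** (i) We prove the lower bound above in three sampling models, at every confidence level (Theorem 1). (ii) We derive it from a relative-entropy bound for planted sets in a stream (Proposition 2). (iii) We give a tester that matches it on the instance up to $\sqrt{\log S}$ (Theorem 2). (iv) We show how the order of the samples can substitute for memory. If the sample counts may deviate from their targets by $b$, then $M$ is replaced by $M+bS$, up to a logarithm (Corollary 1 and Theorem 2).

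## 2 RELATED WORK

Instance-optimal stopping rules have been studied for bandits (Garivier and Kaufmann, 2016), MDPs (Al Marjani and Proutiere, 2021; Ariu et al., 2026) and Markov chains (Sethi et al., 2026), without memory constraints. Model-free methods are minimax optimal for policy learning with a generative model (Sidford et al., 2018; Zurek and Chen, 2026). Sun et al. (2019) separate model-free from model-based learning under rich observations, with a different definition of model-free. Tu and Recht (2019) separate specific algorithms in linear control. We know of no earlier memory lower bound for policy testing.

The closest techniques come from streaming. Memory–sample trade-offs are known for uniformity testing (Diakonikolas et al., 2019; Li and Lyu, 2025), for a single planted element (Lovett and Zhang, 2023; Braverman et al., 2024), and for other planted structures (Garg et al., 2026). These results concern a constant error probability. We need the error exponent, for streams long enough to reveal the planted set and with enough memory to store it. We measure memory by the information cost of Braverman et al. (2020). Like Shamir (2014), we hide the change in one of many streams. Other borrowed ideas are credited where they are used.

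## 3 PRELIMINARIES

### 3.1 Policy Testing

We only need MDPs with one action, so we omit the action and the policy. There are $S$ states, a known reward $r$, a known initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. For a kernel $q$, let
$$
V_q(s)=\mathbb E_q\Big[\sum_{t\ge0}\gamma^tr(s_t)\,\Big|\,s_0=s\Big],\qquad V_q(\rho)=\sum_s\rho_sV_q(s).
$$
If $V_p(\rho)>0$, the correct answer is $+$ and $\mathrm{Alt}(p)=\{q:V_q(\rho)<0\}$. For a distribution $\omega$ on the states,
$$
T^\star_\omega(p)^{-1}=\inf_{q\in\mathrm{Alt}(p)}\sum_s\omega_s\,\mathrm{KL}\big(p(\cdot|s)\,\|\,q(\cdot|s)\big).
$$
A tester is *$\delta$-PC* if, on every kernel with nonzero value, it stops almost surely and errs with probability at most $\delta$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

### 3.2 Testers with Bounded Memory

An *$M$-bit tester* has a memory with $2^M$ possible values, some of which are terminal and carry an answer. The new memory is an arbitrary function of the old memory, the new observation, the time and a read-only random seed. We consider three sampling models.

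- **Sweeps.** An observation consists of one transition from every state and counts as $S$ samples. Memory is restricted only between sweeps. This covers the sampling rule of PTST for uniform $\omega$, with any tie-breaking.
- **I.i.d.** An observation is one transition $(s,s')$, with $s$ uniform.
- **Trajectory.** At each step, the tester either observes the next transition of the chain or restarts the chain at a uniformly random state, which it observes. The first step is a restart, and every step counts as a sample.

**Definition 1.** A tester is *$\delta$-sound* if it answers $+$ with probability at most $\delta$ under every $q\in\mathrm{Alt}(p)$. Let $T_M(\delta)$ be the least $T$ such that some $\delta$-sound $M$-bit tester answers $+$ within $T$ samples with probability at least $1/2$ under $p$.

A $\delta$-PC tester is $\delta$-sound. For $\delta\le1/4$, Markov's inequality therefore gives $\mathbb E_p[\tau]\ge T_M(\delta)/4$.

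We define $T_{M,b}(\delta)$ in the same way for testers that choose which state to sample next, possibly adaptively, with *tracking error* at most an integer $b\ge1$. This means that the number $N_s(t)$ of samples from $s$ among the first $t$ always satisfies $|N_s(t)-t/S|\le b$.

### 3.3 The Instance

Let $n\ge50$ and $S=2n+2$. The states are $n$ *sources* $x_1,\dots,x_n$, $n$ *relays* $y\in[n]$, a *prize* $\star$ and a *hub* $o$. The kernel $p$ and the rewards are as follows.

| State | Next state under $p$ | Reward |
|---|---|---|
| source | a uniformly random relay | $-7\gamma^2/(8n)$ |
| relay | $\star$ with probability $1/n$, otherwise $o$ | $0$ |
| prize | $o$ | $1$ |
| hub | $o$ | $0$ |

The initial state is $o$ with probability $1-\kappa$ and uniform with probability $\kappa$, where
$$
\kappa=\frac{\gamma^6}{24\,(1+(1-\gamma)S^2)}.
$$
When $1-\gamma\le S^{-2}$, every state has initial probability at least $1/(100S)$.

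**Proposition 1.** *The instance satisfies Assumption 1 of Ariu et al. (2026), and $V_p(\rho)>0$. For uniform $\omega$, $T^\star_\omega(p)\le256S$. For every $\omega$, $T^\star_\omega(p)\ge S/6$.*

The proof is in Appendix A. Thus the uniform allocation is optimal up to a constant.

## 4 LOWER BOUND

**Theorem 1.** *Let $\delta\le1/16$ and $M\ge\log_2(S^2\log(1/\delta))$. In each of the three sampling models,*
$$
T_M(\delta)\ \ge\ \frac{S^2\log(1/\delta)}{4000\,\sqrt M}.
$$
*Hence every $\delta$-PC tester with $M$ bits has $\mathbb E_p[\tau]\ge c\,(S/\sqrt M)\,T^\star_\omega(p)\log(1/\delta)$ for uniform $\omega$.*

Theorem 1 is proved in Appendix C. The condition on $M$ only provides room for a step counter. After $t$ samples, the counts of PTST occupy $O(S^2\log t)$ bits, which is optimal up to the logarithm.

*Proof sketch.* An alternative picks one source and a random list $B$ of $k$ relays. It makes the prize less likely at these relays and sends a constant fraction of that source's transitions to them. The source now has negative value, and a negligible leak from the hub to the source makes $V_q(\rho)$ negative.

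The change at the relays yields $O(k/n)$ nats of evidence per sweep. The change at the source yields $\Theta(1)$ nats to a tester with unlimited memory. However, an $M$-bit tester holds only $M/n$ bits about a typical source, and Proposition 2 limits its evidence to $O(M/(nk))$ per sweep. For $k\asymp\sqrt M$, the total is $O(\sqrt M/n)$. ∎

**Corollary 1.** *Under the same assumptions,*
$$
T_{M,b}(\delta)\ \ge\ c\,\frac{S^2\log(1/\delta)}{\sqrt{M+bS\log S}}-(b+1)S.
$$

## 5 PLANTED SETS IN A STREAM

Let $U$ be uniform on $[n]$, and let $e_y$ be the point mass at $y$. For $B=(B_1,\dots,B_k)\in[n]^k$, define
$$
U_B=\tfrac34\,U+\tfrac1{4k}\sum_{j=1}^ke_{B_j}.
$$

Consider a process $W_0,\dots,W_m$ on finite sets, driven by inputs $X_1,\dots,X_m$ through fixed kernels $W_t\sim K_t(\cdot\,|\,W_{t-1},X_t)$. The inputs are i.i.d. and independent of $W_0$, whose law is fixed. Their law is $U$ under $P$ and $U_B$ under $Q_B$. The information cost at time $t$ is
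$$
\mathcal I_t=\sum_{u\le t}I_P(X_u;W_t\mid W_{u-1}).
$$

**Proposition 2.** *Let $\ell\ge1$ be an integer, $k=20\ell$ and $B\sim U^{\otimes k}$. For every $m$,*
$$
\mathbb E_B\,\mathrm{KL}\big(P_{W_m}\,\|\,Q_{B,W_m}\big)\ \le\ 20\,\mathcal I_m+\frac{21}{\ell}\sum_{t<m}\mathcal I_t .
$$

The right side is computed under $P$ alone. We can therefore average it over the sources, even though under an alternative the tester might find the altered source and devote all of its memory to it.

*Proof sketch.* Cut the stream into blocks of length $\ell$. In a block, first draw the final state from its law under $P$, independently of $B$. Then steer the planted inputs so that the process ends there, while each intermediate state keeps its law under $P$. The relative entropy spent on steering bounds the left side.

One step costs about as much as the information available on the element of $B$ used next. This element is chosen uniformly among $k$. Its share is thus a $1/k$ fraction of the information cost and of the steering cost already spent. Over $k/20$ steps, this feedback at most doubles the total. Appendix B gives the full proof. ∎

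## 6 MATCHING ALGORITHM

The following tester checks the two parts of an alternative separately. Its source test is a coincidence test in the style of Paninski (2008).

**Algorithm 1.** The parameters are a group length $h\ge2$ and a multiple $N$ of $h$.

1. Use the first $N$ samples from each state.
2. For each relay, count its transitions to $\star$.
3. For each source, merge all non-relay successors into one symbol $\bot$ and split the samples into consecutive groups of length $h$. Count the *repeats*, meaning the samples equal to an earlier sample of the same group.
4. Answer $+$ if every relay count is at least $31N/(32n)$ and every source has at most $Nh/n$ repeats. Otherwise give no answer.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $\delta\le1/16$, $1\le b\le S$ and $CS\log(S\log(1/\delta))\le M\le S^2\log S$. Then, in each of the three sampling models,*
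$$
T_M(\delta)\le\frac{CS^2\log(1/\delta)}{\sqrt{M/\log S}}+CS^2\log S.
$$
*Moreover,*
$$
T_{M,b}(\delta)\le\frac{CS^2\log(1/\delta)}{\sqrt{M/\log S+bS}}+CS^2\log S .
$$

The proof is in Appendix D. When $\log(1/\delta)\ge CS\log S$, the upper and lower bounds agree up to $O(\sqrt{\log S})$. On this instance, near-optimal testing thus requires either about $S^2$ bits or a tracking error of about $S$, and either one is enough.

## 7 LIMITATIONS AND DISCUSSION

Under its own sampling rule, PTST cannot be made model-free without a polynomial loss in samples. Two rules with the same allocation $\omega$ have the same characteristic time, yet the memory needed to attain it can differ by a factor of nearly $S$.

The results have three limitations. First, memory is counted in bits. A tester with $S$ counters of $\log t$ bits each escapes Theorem 1 once $\log(1/\delta)$ is exponential in $S$, since it then holds $S^2$ bits.

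Second, Algorithm 1 is designed for $p$ and may give no answer on other instances. It shows that Theorem 1 is tight for the class of testers to which that theorem applies. We do not know whether another instance has a loss larger than $S/\sqrt M$.

Third, some restriction on the sampling order is necessary for this instance, by Theorem 2. We leave open whether a single model-free tester with a free sampling order can be optimal on all instances at once.

## References

- Al Marjani, A. and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.
- Ariu, K., Wang, P.-A., Proutiere, A. and Abe, K. (2026). Policy testing in Markov decision processes. *AISTATS*. arXiv:2505.15342.
- Beigi, S. and Nair, C. (2016). Equivalent characterization of reverse Brascamp–Lieb-type inequalities using information measures. *ISIT*.
- Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. and Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. *STOC*.
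- Braverman, M., Garg, S. and Woodruff, D. (2020). The coin problem with applications to data streams. *FOCS*.
- Diakonikolas, I., Gouleakis, T., Kane, D. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *COLT*.
- Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *JRSS B*.
- Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Khamaru, K., Pananjady, A., Ruan, F., Wainwright, M. and Jordan, M. (2021). Is temporal difference learning optimal? An instance-dependent analysis. *SIAM J. Math. Data Sci.*
- Li, Q. and Lyu, X. (2025). Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
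- Lovett, S. and Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. *FOCS*.
- Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *GAFA*.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Samorodnitsky, A. (2016). On the entropy of a noisy function. *IEEE Trans. Inf. Theory*.
- Sethi, A., Sagar, K. S., Agrawal, S., Basu, D. and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L. and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Strehl, A., Li, L., Wiewiora, E., Langford, J. and Littman, M. (2006). PAC model-free reinforcement learning. *ICML*.
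- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A. and Langford, J. (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*.
- Tu, S. and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*.
- Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A The Alternatives: Proof of Proposition 1

For a source $x$, let $g_x(q)=\sum_{y\in[n]}q(y|x)\,q(\star|y)$.

**Lemma 1.** *If $q\in\mathrm{Alt}(p)$, then $g_x(q)\le7/(8n)$ for some source $x$.*

*Proof.* Let $v=\min_sV_q(s)<0$ and $\bar V=V_q-v\ge0$. Since $(1-\gamma)v<0$, the Bellman equation gives
$$
\bar V(s)>r(s)+\gamma\sum_{s'}q(s'|s)\bar V(s')\quad\text{for all }s.
$$
A state $x$ with $\bar V(x)=0$ therefore has negative reward, so it is a source. The same inequality gives $\bar V(\star)\ge1$, then $\bar V(y)\ge\gamma q(\star|y)$, and finally $0>-7\gamma^2/(8n)+\gamma^2g_x(q)$. ∎

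Let $\varepsilon=S^{-2}$. For $i\in[n]$ and $B\in[n]^k$, obtain $q_{i,B}$ from $p$ by three changes:

- The source $x_i$ moves according to $U_B$.
- Each relay that appears in $B$ moves to $\star$ with probability $1/(4n)$, and otherwise to $o$.
- The hub moves to $x_i$ with probability $\varepsilon$, and otherwise stays.

**Lemma 2.** *Every $q_{i,B}$ belongs to $\mathrm{Alt}(p)$.*

*Proof.* Write $q=q_{i,B}$ and $v=V_q(o)$. The hub is reached within three steps from any state. Hence $V_q(s)=A(s)+\beta_sv$, where $\beta_s\in[\gamma^3,1]$ and $A(s)$ is the expected discounted reward collected before reaching the hub. We have $A(o)=0$, $A(\star)=1$ and $A\le1/n$ elsewhere. Also $g_{x_i}(q)\le13/(16n)$, so $A(x_i)\le-\gamma^2/(16n)$. The Bellman equation at the hub gives
$$
v=\frac{\gamma\varepsilon A(x_i)}{1-\gamma+\gamma\varepsilon(1-\beta_{x_i})}\le-\frac{\gamma^3}{16n\,(1+(1-\gamma)S^2)}.
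$$
Thus $V_q(\rho)\le\gamma^3v+3\kappa/S\le-3\kappa/(2n)+3\kappa/S<0$. ∎

*Proof of Proposition 1.* Under $p$, the hub, the prize, a relay and a source have values $0$, $1$, $\gamma/n$ and $\gamma^2/(8n)$. So $V_p(\rho)>0$.

Assumption 1 of Ariu et al. requires that $\rho$ have full support and that
$$
-\tfrac{\gamma}{1-\gamma}\max_sr(s)<\sum_s\rho_sr(s)<-\tfrac{\gamma}{1-\gamma}\min_sr(s).
$$
This holds because the middle term lies in $(0,\kappa/S)$ and $\kappa/S<7\gamma^3/(8n)$.

For the upper bound, fix $q\in\mathrm{Alt}(p)$ and take $x$ from Lemma 1. Put $f_y=nq(y|x)$, $a_y=nq(\star|y)$ and $d_y=(1-f_y)_++(1-a_y)_+$. Since $f_ya_y\ge1-d_y$, the average of $d_y$ over the relays is at least $1/8$.

Let $\psi(z)=z-1-\log z$, so that $\psi(z)\ge(1-z)_+^2/2$. For any distributions, $\mathrm{KL}(\mu\|\nu)\ge\sum_{z:\mu_z>0}\mu_z\psi(\nu_z/\mu_z)$. Therefore
$$
\sum_s\mathrm{KL}\big(p(\cdot|s)\|q(\cdot|s)\big)\ge\frac1n\sum_y\big(\psi(f_y)+\psi(a_y)\big)\ge\frac1{4n}\sum_yd_y^2\ge\frac1{256}.
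$$

For the lower bound, choose $i$ with $\omega_{x_i}\le1/n$ and use $q_{i,B}$ with $k=1$. Its weighted divergence is at most $(\log\frac43+\log4)/n+2\varepsilon\le2/n\le6/S$. ∎

## B The Streaming Bound: Proof of Proposition 2

Let $\Phi(\cdot|y)=\frac12e_y+\frac12U$ and $\Pi(y,z)=\Phi(z|y)/n$. Thus $\Pi$ is a symmetric distribution on $[n]^2$ with uniform marginals. Applying $\Phi$ twice to $y$ gives the law $\frac14e_y+\frac34U$.

### B.1 Two Auxiliary Lemmas

The first lemma is an entropic form of reverse hypercontractivity (Mossel et al., 2013; Beigi and Nair, 2016). We include a direct proof.

**Lemma 3.** *Any two distributions $\mu,\nu$ on $[n]$ have a coupling $\Gamma$ with*
$$
\mathrm{KL}(\Gamma\|\Pi)\le10\big(\mathrm{KL}(\mu\|U)+\mathrm{KL}(\nu\|U)\big).
$$

*Proof.* Let $\varphi(z)=z\log z-z+1$. For finite measures, let $\mathcal D(\alpha\|\alpha')=\sum\alpha'\varphi(\alpha/\alpha')$. This extends KL. It is jointly convex and homogeneous, hence subadditive.

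Put $f=n\mu$, $g=n\nu$, $h=\min(f,g,1)$ and $w=hU/2$. Let $\beta=1-\sum_y w_y\ge1/2$ and
$$
\Gamma=\mathrm{diag}(w)+\beta^{-1}(\mu-w)\otimes(\nu-w).
$$
This is a coupling of $\mu$ and $\nu$. We compare its two terms with those of $\Pi=\frac12\mathrm{diag}(U)+\frac12U\otimes U$. The divergence between the second terms equals
$$
\tfrac12\varphi(2\beta)+\beta\,\mathrm{KL}\big(\tfrac{\mu-w}{\beta}\big\|U\big)+\beta\,\mathrm{KL}\big(\tfrac{\nu-w}{\beta}\big\|U\big),
$$
which is at most $\mathcal D(\mu-w\|U/2)+\mathcal D(\nu-w\|U/2)$. Hence
$$
\mathrm{KL}(\Gamma\|\Pi)\le\tfrac12\,\mathbb E_U\big[\varphi(h)+\varphi(2f-h)+\varphi(2g-h)\big].
$$

Let $\bar\varphi=\max(\varphi(f),\varphi(g))$, so that $\varphi(h)\le\bar\varphi$. We claim that $\varphi(2f-h)\le9\bar\varphi$. If $2f-h\le1$, this follows from $2f-h\ge h$. Otherwise $1<2f-h\le1+3d$, where $d=\max(f-1,1-h)$. The function $\varphi(1+z)/z^2=\int_0^1\frac{1-u}{1+uz}\,du$ decreases on $[-1,\infty)$, so $\varphi(1+3d)\le9\varphi(1+d)\le9\bar\varphi$.

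The same bound holds for $g$. Finally, $\mathbb E_U\bar\varphi\le\mathrm{KL}(\mu\|U)+\mathrm{KL}(\nu\|U)$. ∎

The second lemma compares noise with erasures, in the spirit of Samorodnitsky (2016).

**Lemma 4.** *Let $X=(X_1,\dots,X_a)$ have independent coordinates in $[n]$, and let $W$ be jointly distributed with $X$. Given $(X,W)$, draw $Z_u\sim\Phi(\cdot|X_u)$ independently. Then $\sum_uI(Z_u;W,Z_{-u})\le I(X;W)$.*

*Proof.* Take i.i.d. uniform $\theta_u\in[0,1]$, independent of $(X,W)$, and set
$$
\chi_u(v)=\mathbb E_\theta\,I\big(X_u;\,W,(X_{u'})_{u'\ne u,\ \theta_{u'}<v}\big).
$$
This is nondecreasing in $v$. The chain rule, applied in the order of the $\theta_u$, gives
$$
I(X;W)=\sum_u\int_0^1\chi_u(v)\,dv\ge\tfrac12\sum_u\chi_u(\tfrac12).
$$
One can generate $Z$ by erasing the coordinates with $\theta_u\ge1/2$ and refilling them uniformly. By data processing, $I(Z_u;W,Z_{-u})\le\frac12\chi_u(\frac12)$. ∎

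### B.2 One Block

**Lemma 5.** *If $m\le\ell$ and $W_0$ is deterministic, then*
$$
\mathbb E_B\,\mathrm{KL}(P_{W_m}\|Q_{B,W_m})\le20\,\mathcal I_m+\frac1\ell\sum_{t<m}\mathcal I_t.
$$

*Proof.* **Auxiliary variables.** Let $J_1,\dots,J_m$ be i.i.d. uniform on $[k]$. We generate $X_t\sim\Phi(\cdot|Z_t)$ from an intermediate variable $Z_t$, and we add a register $G_0\in[n]^k$.

- Under $P$, the $Z_t$ and $G_0$ are uniform, and independent of each other and of the $J_t$.
- Under $Q$, we draw $B\sim U^{\otimes k}$, then $G_0\sim\Phi^{\otimes k}(\cdot|B)$ and $Z_t\sim\Phi(\cdot|B_{J_t})$. Given $B$, the process then has law $Q_B$.

Obtain $G_t$ from $G_{t-1}$ by overwriting coordinate $J_t$ with $Z_t$. Let $\bar K_t$ be the kernel from $(W_{t-1},Z_t)$ to $W_t$, which is the same under $P$ and $Q$. Under $P$, put $F=W_m$. Define
$$
\mathcal H_t=(J_{\le t},F,W_t,G_t),\qquad \mathcal C_t=(J_{\le t},F,W_{t-1},G_{t-1,-J_t}),
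$$
where the subscript $-j$ deletes coordinate $j$.

**The steered law $\tilde P$.** Draw $F$ from $P_{W_m}$, and independently draw $(B,G_0)$ as under $Q$. For $t=1,\dots,m$, proceed as follows.

1. Draw $J_t$ uniformly and independently of the past. Write $j=J_t$.
2. Let $\mu_t$ be the law of $B_j$ given $\mathcal C_t$, under the part of $\tilde P$ constructed so far. Let $\nu_t=P(Z_t\in\cdot\,|\,W_{t-1},F)$. Let $\Gamma_t$ be their coupling from Lemma 3.
3. Draw $Z_t\sim\Gamma_t(\cdot\,|\,B_j)$, and then $W_t\sim P(\cdot\,|\,W_{t-1},Z_t,F)$.

Given $\mathcal C_t$, the variable $Z_t$ has law $\nu_t$ under both $P$ and $\tilde P$. Given $(\mathcal C_t,Z_t)$, the two laws of $W_t$ also agree. By induction, $\mathcal H_t$ and $\mathcal C_t$ each have the same law under $\tilde P$ as under $P$. In particular, $W_m=F$ almost surely under $\tilde P$.

Let $\Delta_t=\tilde{\mathbb E}\,\mathrm{KL}(\Gamma_t\|\Pi)$ be the cost of step $t$. It is finite because $\Pi$ has full support.

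**The total cost bounds the divergence.** For a fixed value of $F$, let $\eta_t(w)=P(F\mid W_t=w)$. Bayes' rule gives
$$
\nu_t(Z_t)\,P(W_t|W_{t-1},Z_t,F)=\tfrac1n\,\bar K_t(W_t|W_{t-1},Z_t)\,\frac{\eta_t(W_t)}{\eta_{t-1}(W_{t-1})}.
$$
The last factors multiply to $1/P(F)$, which cancels the probability of the initial draw of $F$. So the likelihood ratio of $(B,G_0,J_{\le m},Z_{\le m},W_{\le m})$ is
$$
\frac{\tilde P}{Q}=\prod_t\frac{\Gamma_t(B_{J_t},Z_t)}{\Pi(B_{J_t},Z_t)\cdot n\mu_t(B_{J_t})\cdot n\nu_t(Z_t)}.
$$
Its expected logarithm is $\sum_t\tilde{\mathbb E}[\mathrm{KL}(\Gamma_t\|\Pi)-\mathrm{KL}(\mu_t\|U)-\mathrm{KL}(\nu_t\|U)]$. Under $\tilde P$, the pair $(B,W_m)$ has law $U^{\otimes k}\otimes P_{W_m}$. By data processing,
$$
\mathbb E_B\,\mathrm{KL}(P_{W_m}\|Q_{B,W_m})\le\sum_t\Delta_t. \tag{1}
$$

**The cost controls the conditional law of $B$.** Define
$$
D_t=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{B|\mathcal H_t}\,\big\|\,\Phi^{\otimes k}(\cdot|G_t)\big),
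$$
so that $D_0=0$. By convexity, conditioning on the finer variable $(\mathcal C_t,Z_t,W_t)$ can only increase $D_t$. Given that variable, the law of $B$ is $\Gamma_t(B_j|Z_t)\,\tilde P(B_{-j}|\mathcal C_t,B_j)$. Therefore
$$
D_t\le\tilde{\mathbb E}\log\frac{\Gamma_t(B_j|Z_t)}{\Phi(B_j|Z_t)}+\tilde{\mathbb E}\log\frac{\tilde P(B_{-j}|\mathcal C_t,B_j)}{\Phi^{\otimes(k-1)}(B_{-j}|G_{t-1,-j})}.
$$
The first term equals $\Delta_t-\tilde{\mathbb E}\,\mathrm{KL}(\nu_t\|U)$. In the second term, refine the conditioning to $(\mathcal H_{t-1},J_t,B_j)$. Since $J_t$ is independent of $(B,\mathcal H_{t-1})$, the chain rule bounds the result by $D_{t-1}$. Hence
$$
D_t\le\sum_{u\le t}\Delta_u. \tag{2}
$$

**The cost of one step.** The first marginal of $\Pi$ is $U$. By data processing and the chain rule,
$$
\begin{aligned}
\tilde{\mathbb E}\,\mathrm{KL}(\mu_t\|U)&\le\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{B_j,G_{t-1,j}|\mathcal C_t}\big\|\Pi\big)\\
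&=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{G_{t-1,j}|\mathcal C_t}\big\|U\big)+\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde P_{B_j|\mathcal H_{t-1},J_t}\big\|\Phi(\cdot|G_{t-1,j})\big).
\end{aligned}
$$
Relative entropy with respect to a product measure is superadditive, and $j$ is uniform. So the second term is at most $D_{t-1}/k$.

The first term depends only on the law of $(\mathcal H_{t-1},J_t)$, so we may compute it under $P$. There, $F$ is independent of the past given $W_{t-1}$, and the term equals
$$
\frac1k\sum_{j=1}^kI_P\big(G_{t-1,j};\,W_{t-1},G_{t-1,-j}\,\big|\,J_{<t}\big).
$$
Given $J_{<t}$, the overwritten coordinates of $G_{t-1}$ are variables $Z_u$ with distinct indices $u<t$. The other coordinates are independent of everything else. Since $\Pi$ is symmetric, Lemma 4 applies and bounds the sum by $I_P(X_{<t};W_{t-1})$. Moreover,
$$
I_P(X_{<t};W_{t-1})\le\sum_{u<t}I_P(X_u;W_{t-1},X_{<u},W_{u-1})=\mathcal I_{t-1},
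$$
by independence of the inputs and the Markov property.

Finally, $\tilde{\mathbb E}\,\mathrm{KL}(\nu_t\|U)=I_P(Z_t;F|W_{t-1})\le I_P(X_t;F|W_{t-1})$. Combining these bounds with Lemma 3 and (2) gives
$$
\Delta_t\le10\Big(\frac1k\sum_{u<t}\Delta_u+\frac{\mathcal I_{t-1}}k+I_P(X_t;W_m|W_{t-1})\Big).
$$
Summing over $t\le m\le k/20$ yields
$$
\sum_t\Delta_t\le\tfrac12\sum_t\Delta_t+\frac1{2\ell}\sum_{t<m}\mathcal I_t+10\,\mathcal I_m.
$$
With (1), this proves the lemma. ∎

### B.3 Long Streams

*Proof of Proposition 2.* Fix $a\in[\ell]$, and cut the stream at the times $0<t<m$ with $t\equiv a\pmod\ell$. The states at time $0$, at the cuts and at time $m$ form a Markov chain under both $P$ and $Q_B$. By data processing and the chain rule, $\mathrm{KL}(P_{W_m}\|Q_{B,W_m})$ is at most the sum of the divergences between the block transition kernels, averaged over the starting states under $P$.

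Apply Lemma 5 to each block, conditionally on its starting state $W_{t_0}$. For $t_0<u\le t$, the Markov property gives $I_P(X_u;W_t|W_{u-1},W_{t_0})=I_P(X_u;W_t|W_{u-1})$. So the averaged information cost of the block at time $t$ is at most $\mathcal I_t$. We obtain
$$
\mathbb E_B\,\mathrm{KL}(P_{W_m}\|Q_{B,W_m})\le20\,\mathcal I_m+20\sum_{t<m,\ t\equiv a}\mathcal I_t+\frac1\ell\sum_{t<m}\mathcal I_t.
$$
Averaging over $a$ completes the proof. ∎

## C The Lower Bound: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take a tester as in Definition 1. We may assume that $T<S^2\log(1/\delta)\le2^M$, and that $S$ divides $T$ in the sweep model. Freeze the tester after $T$ samples, and let $O$ indicate whether it has answered $+$. Its *configuration*, consisting of the memory and the time, takes at most $4^M$ values. Put $\ell=\lceil\sqrt M\rceil$ and $k=20\ell$.

**Removing the leak.** Let $q'_{i,B}$ be $q_{i,B}$ with an absorbing hub. Write $P$ and $Q'$ for the laws under $p$ and $q'_{i,B}$. Any sequence of at most $T$ samples is at least $(1-\varepsilon)^T$ times as likely under $q_{i,B}$ as under $q'_{i,B}$. By Lemma 2 and soundness, $Q'(O=1)\le\delta e^{2\varepsilon T}$. Since $P(O=1)\ge1/2$,
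$$
\mathrm{KL}(P_O\|Q'_O)\ge\frac12\log\frac1{Q'(O=1)}-\log2\ge\frac14\log\frac1\delta-\frac T{S^2}. \tag{3}
$$

**A common description of the three models.** We split the run into $N$ rounds. Let $\Xi_0$ be the seed. In round $t$, an independent variable $\Xi_t$ is drawn, and it determines a set $L_t\subseteq[n]$. For each $i'\in L_t$, a successor $X_t^{i'}$ of $x_{i'}$ is drawn independently. The configuration $\sigma_t$ after the round is a function of $\Xi_0$, $\sigma_{t-1}$, $\Xi_t$ and $X_t=(X_t^{i'})_{i'\in L_t}$.

- *Sweeps.* Take $N=T/S$, $\lambda=1$ and $L_t=[n]$. The variable $\Xi_t$ lists the successors of all non-source states.
- *I.i.d.* Take $N=T$ and $\lambda=1/S$. The variable $\Xi_t$ is the sampled state, together with its successor if it is not a source. The set $L_t$ consists of the index of the sampled source, if any.
- *Trajectory.* Take $N=T$ and $\lambda=1/S$. A round runs from one restart to the next. Under $p$ and $q'_{i,B}$, the path visits at most one relay, and it can visit a source only at its start. Draw an independent $Y_t\sim\mathrm{Bernoulli}(1/n)$. If $Y_t=0$, the relay moves to $o$. If $Y_t=1$, it moves to $\star$ with $n$ times its prize probability. The variable $\Xi_t$ consists of the initial state, $Y_t$, and the whole path when $Y_t=1$. Set $L_t=\{i'\}$ if the initial state is $x_{i'}$ and $Y_t=0$, and $L_t=\emptyset$ otherwise.

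In all three cases,
$$
\lambda N=T/S,\qquad P(i\in L_t)\le\lambda,\qquad \mathrm{KL}(P_{\Xi_t}\|Q'_{\Xi_t})\le3\lambda k/n. \tag{4}
$$
In the first two models, the last bound holds because each altered relay has divergence at most $(\log4)/n$. In the third, a relay in $B$ is visited with probability at most $2k/S$ under $p$, so the divergence is at most $(\log\frac43+2k\log4)/(nS)$.

Given $\Xi=(\Xi_0,\dots,\Xi_N)$, the two experiments differ only in the law of the variables $X^i_t$. It is $U$ under $P$ and $U_B$ under $Q'$.

**Sharing the memory among the sources.** Under $P$, for a fixed value of $\Xi$, define
$$
\mathcal J_t^i=\sum_{u\le t:\ i\in L_u}I(X_u^i;\sigma_t\mid\sigma_{u-1}).
$$
The coordinates of $X_u$ are independent given $\sigma_{u-1}$, and $\sigma_{u-1}$ is a function of $X_{<u}$. Therefore
$$
\sum_i\mathcal J^i_t\le\sum_{u\le t}I(X_u;\sigma_t|\sigma_{u-1})=I(X_{\le t};\sigma_t)\le2M\log2. \tag{5}
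$$
Define $\mathcal J^i_O$ like $\mathcal J^i_N$, with $O$ in place of $\sigma_N$. The same argument gives $\sum_i\mathcal J_O^i\le\log2$.

Fix $i$, and let $t_1<\dots<t_m$ be the rounds with $i\in L_t$. Apply Proposition 2 with inputs $X^i_{t_a}$, states $W_{a-1}=\sigma_{t_a-1}$ for $a\le m$, and $W_m=O$. The samples of the other sources act as independent randomness inside the kernels. This gives
$$
\mathbb E_B\,\mathrm{KL}(P_{O|\Xi}\|Q'_{O|\Xi})\le20\,\mathcal J^i_O+\frac{21}\ell\sum_{t=1}^N\mathbf 1\{i\in L_t\}\,\mathcal J^i_{t-1}.
$$
If $m=0$, both sides are zero.

The quantity $\mathcal J^i_{t-1}$ depends only on $\Xi_0,\dots,\Xi_{t-1}$, so it is independent of $L_t$. Average over $\Xi\sim P$ and over a uniform $i$. The chain rule, (4) and (5) yield
$$
\mathbb E_{i,B}\,\mathrm{KL}(P_O\|Q'_O)\le\frac{T}{Sn}\Big(3k+\frac{42M\log2}{\ell}\Big)+\frac{20\log2}n\le\frac{450\,T\sqrt M}{S^2}+\frac{14}n.
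$$
Here we used $\sqrt M\le\ell\le2\sqrt M$ and $n\ge S/3$. Since $14/n\le\frac18\log(1/\delta)$, comparison with (3) gives $451\,T\sqrt M/S^2\ge\frac18\log(1/\delta)$. This proves the bound on $T_M(\delta)$. The bound on $\mathbb E_p[\tau]$ follows from Proposition 1. ∎

*Proof of Corollary 1.* We simulate the given tester in the sweep model, answering its $u$-th request for state $s$ with the sample from sweep $u$. After sweep $w\ge b$, advance it to time $t=(w-b)S$. This is possible because $N_s(t)\le w$.

Since $N_s(t)\ge w-2b$, it suffices to keep the last $2b$ sweeps and the offsets $w-N_s(t)$. The simulation therefore uses $M+O(bS\log S)$ bits and at most $T+(b+1)S$ samples. Now apply Theorem 1. ∎

## D The Upper Bound: Proof of Theorem 2

**Lemma 6.** *Suppose that a distribution gives mass at least $1/15$ to a set of at most $k$ symbols, and let $2\le h\le k/2$. The number $R$ of repeats among $h$ independent draws satisfies $\mathbb E e^{-R}\le e^{-c_0h^2/k}$, where $c_0=1/129600$.*

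*Proof.* The symbols of mass at least $1/(30k)$ have total mass at least $1/30$. Using extra randomness, cut from them at least $k/2$ disjoint pieces, each of mass exactly $1/(30k)$. Two draws in the same piece are equal.

Let $h'=\lfloor h/2\rfloor\le k/4$. Each of the first $h'$ draws hits a new piece with conditional probability at least $1/120$. So the number $G$ of pieces that they hit dominates $\mathrm{Bin}(h',1/120)$.

Each of the next $h'$ draws lands in one of these pieces with probability $G/(30k)$, and it is then a repeat. With $a=h'/(60k)\le1$, we obtain
$$
\mathbb Ee^{-R}\le\mathbb Ee^{-aG}\le e^{-ah'/240}.
$$
The claim follows from $h'\ge h/3$. ∎

*Proof of Theorem 2.* Let $c_1=(c_0/4)^2$, $2\le h\le c_1n$ and $k=\lceil\sqrt{hn}\rceil$. Then $2h\le k\le c_0n/2$. For a large constant $C'$, let $N$ be the least multiple of $h$ with
$$
N\ge C'\big(\sqrt{n/h}\,\log(1/\delta)+n\log n\big).
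$$

**Soundness.** Fix $q\in\mathrm{Alt}(p)$, and call a relay *weak* if $q(\star|y)\le15/(16n)$. By Chernoff's bound, a weak relay passes its test with probability at most $e^{-cN/n}$. If there are at least $k$ weak relays, they all pass with probability at most $e^{-cNk/n}$.

Otherwise, take the source $x$ from Lemma 1. It gives mass at most $14/15$ to the relays that are not weak. The weak relays and $\bot$ thus form a set of at most $k$ symbols with mass at least $1/15$. Apply Lemma 6 to the $N/h$ groups. By Markov's inequality, $x$ passes with probability at most
$$
\exp(Nh/n-c_0Nh/k)\le\exp\big(-c_0Nh/(2k)\big).
$$
In both cases, the answer is $+$ with probability at most $\exp(-cN\sqrt{h/n})\le\delta$.

**Acceptance under $p$.** Each relay count is $\mathrm{Bin}(N,1/n)$. The $u$-th sample of a group is a repeat with conditional probability at most $(u-1)/n$. So the number of repeats at a source is dominated by a sum of independent Bernoulli variables with mean at most $Nh/(2n)$. By Chernoff's bound, each of the $2n$ tests fails with probability at most $e^{-cN/n}$. Hence all of them pass with probability at least $3/4$.

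**Samples.** The sweep model uses $NS$ samples. In the i.i.d. model, we take $2NS$ samples and give no answer if some state has been sampled fewer than $N$ times. This happens with probability at most $Se^{-N/4}\le1/4$, and it cannot harm soundness. In the trajectory model, alternating restarts and transitions produces i.i.d. samples at twice the cost. In every case, the number of samples is
$$
O\big(S^2(hS)^{-1/2}\log(1/\delta)+S^2\log S\big).
$$

**Memory.** The counters take $O(S\log N)$ bits, which is at most $M/2$ when $C$ is large. The unfinished groups of all sources take $O(Sh\log S)$ bits. Choose $h=\lfloor c_2M/(S\log S)\rfloor$, with $c_2$ small enough that $h\le c_1n$ and the groups fit in $M/2$ bits. For large $C$ we have $h\ge2$, and the first bound follows.

The algorithm processes samples one at a time, and the cyclic order has tracking error at most $1$. So the first bound also applies to $T_{M,b}(\delta)$, which proves the second bound when $bS\le M/\log S$.

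If $bS>M/\log S$, then $b\ge2$. Take $h=\min(b,\lfloor c_1n\rfloor)$ and visit the states cyclically, drawing $h$ consecutive samples at each. The tracking error is at most $b$. Only one group is unfinished at any time, so $O(S\log N)$ bits suffice. Since $h\ge cb$, the second bound follows. ∎
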